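# A formulation of nearly linear size for the support vector hazards machine

Claude

*Autonomous unpublished manuscript*

**Abstract** The support vector hazards machine (SVHM) has one hinge term for every subject at risk at every event time, so its quadratic program has on the order of $n^2$ constraints. We show that this size is avoidable. For right-censored data with equally weighted non-events, as in the inverse probability weighted machine, we construct an exactly equivalent program with $O(n\log^2 n)$ variables and constraints. The original risk-set weights are covered to relative error $\varepsilon$ at the cost of a factor $\log(n/\varepsilon)$. When a fixed fraction of subjects fail, every exact linear representation of the loss needs $\Omega(n\log n)$ inequalities, and $\Omega(n^2)$ if arbitrary weights are to enter only linearly through the objective. As a consequence of the construction, a randomized algorithm fits the machine from any Gram matrix to accuracy $\varepsilon$ in $n^{2.38}$ arithmetic operations, up to logarithmic factors in $1/\varepsilon$ and in the scale of the data. The $\ell_1$-penalized linear machine with $p$ covariates takes $\widetilde O(np+n^{2.5})$ operations, which is nearly linear in the input size when $p\ge n^{1.5}$. The construction also applies to ranking support vector machines and to the Gehan estimator.

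**Keywords** Counting process · Extended formulation · Hinge loss · Risk set · Sorting network · Variable selection

## 1 Introduction

Many methods for time-to-event data compare a subject who fails with the subjects who remain at risk. In the Cox model these comparisons reduce to running sums. Margin-based and rank-based methods avoid the proportional hazards assumption, but they pay for it with one nonsmooth term per comparison. With $n$ subjects and $q$ event times, the SVHM of Wang et al. (2016) has up to $nq$ slack variables. Quadratic growth also occurs in the ranking support vector machine for survival data (Van Belle et al., 2011) and in the linear programs for the Gehan estimator (Jin et al., 2003; Cai et al., 2009). Jeong et al. (2024) equipped the SVHM with a new weight and with gradient-based variable selection. They identified its computational burden as a main limitation and left a scalable version as an open problem.

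Earlier remedies are of two kinds. The first changes the estimator, by retaining only neighboring comparisons (Van Belle et al., 2011) or by squaring the hinge (Pölsterl et al., 2016). The second keeps the loss and computes its subgradient by sorting (Joachims, 2006; Airola et al., 2011). Bundle methods based on this subgradient have iteration bounds polynomial in the inverse accuracy and the inverse penalty parameter. A general cutting plane method (Lee et al., 2015) makes that dependence logarithmic, but needs about $n^3$ operations for a kernel machine. For linear programs with $n$ unknowns and $n^2$ sparse constraints, the path-following bound of Lee and Sidford (2015) is about $n^{2.5}$. We know of no earlier exact formulation of these estimators with nearly linear size.

The closest work comes from polyhedral combinatorics. Goemans (2015) described the permutahedron with $O(n\log n)$ inequalities by relaxing the comparators of a sorting network. Kaibel and Pashkovich (2011) and Kim et al. (2022) extended this approach to other symmetric sets. It compresses a function such as $\sum_{i<j}|v_i-v_j|$, which is symmetric and becomes linear after sorting. The SVHM loss has neither property. Even when two groups are compared completely, sorting each group leaves every kink between the groups in place.

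This study removes that obstacle. We write the loss between two groups as a pooled term minus two within-group terms. Subtracting convex functions is normally impossible in a convex program. Here the subtracted terms become linear after relaxed sorting, and the convexity of the between-group loss prevents the program from profiting from the relaxation. A merge tree over time then accounts for all risk sets together.

There are three contributions. First, we obtain a formulation of nearly linear size, which is exact for the weights of Jeong et al. (2024) and arbitrarily accurate for those of Wang et al. (2016). It extends to delayed entry and piecewise constant time-dependent covariates. Second, we prove lower bounds showing that its size is nearly optimal and that formulations of the conventional type must remain quadratic. Third, by combining it with known solvers, we show that the SVHM can be fitted to high accuracy within the operation bounds that those solvers give for an ordinary support vector machine, up to logarithmic factors.

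Section 2 presents the construction and its properties. Section 3 illustrates its size, and Sect. 4 discusses its limits. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Support vector hazards machine

Suppose that there are $n\ge2$ records. Record $i$ has covariates $X_i\in\mathbb R^p$, is at risk on $(T_i^0,T_i]$, and has event indicator $\Delta_i$. Right-censored data correspond to $T_i^0=0$. A subject with piecewise constant covariates contributes one record for each piece.

Let $t_1<\dots<t_q$ be the event times, assumed untied as in Jeong et al. (2024). Let $i_j$ be the record that fails at $t_j$, and let $R_j$ be the set of the other records at risk at $t_j$. For intercepts $\mu\in\mathbb R^q$ and scores $u\in\mathbb R^n$, define

$$
\mathcal L(\mu,u)=\sum_{j=1}^q b_j[1-\mu_j-u_{i_j}]_+ +\sum_{j=1}^q a_jS_j(\mu,u),
\qquad S_j(\mu,u)=\sum_{i\in R_j}[1+\mu_j+u_i]_+ . \tag{1}
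$$

Given a reproducing kernel Hilbert space $\mathcal H$ with kernel $K$ and a parameter $\lambda>0$, the SVHM minimizes

$$
J(\mu,f)=\frac\lambda2\|f\|_{\mathcal H}^2+\mathcal L\big(\mu,(f(X_i))_{i\le n}\big). \tag{2}
$$

We denote its fitted risk score by $\widehat f$. Jeong et al. (2024) proposed $a_j=1$ with an inverse probability of censoring weight as $b_j$. Wang et al. (2016) used $a_j=1/(|R_j|+1)$ and $b_j=1-a_j$.

A *linear representation* of a function $F$ consists of a polyhedron $P$ and an affine function $c$ such that

$$
F(v)=\min\{c(v,w):(v,w)\in P\}\qquad\text{for every } v .
$$

Its *size* is the number of inequalities defining $P$, with equations allowed in addition. Substituting a linear representation of $\mathcal L$ into (2) gives an equivalent convex quadratic program. The conventional representation uses one slack variable and two inequalities for each hinge term.

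### 2.2 Sorting-based reformulation

A comparator replaces two numbers $(v_1,v_2)$ by their minimum and maximum. Following Goemans (2015), a *relaxed comparator* replaces them by two new variables $(v^-,v^+)$ subject to

$$
v^-+v^+=v_1+v_2,\qquad v^+\ge v_1,\qquad v^+\ge v_2 . \tag{3}
$$

A *relaxed merge* is Batcher's odd–even merging network with every comparator relaxed. With exact comparators, this network merges two sorted lists, each of length at most $2^{s-1}$, in at most $s$ layers of disjoint comparators (Batcher, 1968; Knuth, 1998, Sect. 5.3.4).

For $x\in\mathbb R^k$, $y\in\mathbb R^m$ and any vector $v$, put

$$
H(x,y)=\sum_{j=1}^k\sum_{i=1}^m[x_j-y_i]_+,\qquad
\Gamma(v)=\sum_{r<s}\max(v_r,v_s),\qquad
\ell(v)=\sum_s(s-1)v_s .
$$

Since $\ell(v)=\sum_{r<s}v_s$, we have $\ell(v)\le\Gamma(v)$, with equality when $v$ is nondecreasing. Write $x\cup y$ for the concatenated list. Because $[x_j-y_i]_+=\max(x_j,y_i)-y_i$,

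$$
H(x,y)=\Gamma(x\cup y)-\Gamma(x)-\Gamma(y)-k\sum_i y_i . \tag{4}
$$

This is a form of the familiar split of Gini's mean difference into within-group and between-group parts (Dagum, 1997). The following lemma is the key step.

**Lemma 1** *Let $x'$ and $y'$ be obtained from $x$ and $y$, respectively, by relaxed comparators and reorderings. Let $z$ be obtained from $x'\cup y'$ in the same way, and suppose that $z$ is nondecreasing. Then*

$$
\ell(z)-\ell(x')-\ell(y')-k\sum_i y_i'\ \ge\ H(x,y). \tag{5}
$$

*Equality holds when $x'$, $y'$ and $z$ are the sorted versions of $x$, $y$ and $x\cup y$.*

We now describe the construction for right-censored data with $a_j=1$. Set $x_j=1+\mu_j$ and $y_i=-u_i$. Arrange these $N=n+q$ quantities in one list as follows. The $x_j$ appear in order of time. Each $y_i$ is placed after the last $x_j$ with $i\in R_j$ and before the next one, or before $x_1$ if there is no such $j$. Thus $x_j$ precedes $y_i$ exactly when $i\in R_j$.

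Place the list on the leaves of a complete binary tree of height $h=\lceil\log_2N\rceil$, leaving surplus leaves empty. Each node $\nu$ carries two lists, $x^\nu$ and $y^\nu$. At a leaf, they hold its entry according to its type. At a node $\nu$ with left child $\nu0$ and right child $\nu1$, proceed as follows.

1. Let $x^\nu$ be a relaxed merge of $x^{\nu0}$ and $x^{\nu1}$. Let $y^\nu$ be a relaxed merge of $y^{\nu0}$ and $y^{\nu1}$.
2. Let $z^\nu$ be a relaxed merge of $x^{\nu0}$ and $y^{\nu1}$, and constrain $z^\nu$ to be nondecreasing.
3. Add the left side of (5), evaluated at $(x',y',z)=(x^{\nu0},y^{\nu1},z^\nu)$, to the objective.

Steps 2 and 3 are omitted if either input list is empty. The $q$ event terms in (1) keep their usual slack variables.

### 2.3 Properties of the reformulation

We use the following conditions.

(A1) The loss has the form (1) with $a_j\ge0$ and $b_j\ge0$.

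(A2) For each $i$, the set $\{j:i\in R_j\}$ is an interval of integers.

(A3) For some $\rho>0$ and some integer $L\ge1$, every $a_j/\rho$ is an integer less than $2^L$.

Condition (A1) says that the non-events at a given time share one weight, which is true of both weights above. Condition (A2) is automatic for the records of Sect. 2.1. Condition (A3) holds with $L=1$ for the inverse probability weights, and it places no restriction on the $b_j$. Nothing is assumed about the distribution of the data.

**Theorem 1** *Suppose that (A1) and (A2) hold.*

*(i) For right-censored data under (A3), $\mathcal L$ has a linear representation of size at most $LN(h+1)^2=O(Ln\log^2n)$.*

*(ii) For general records under (A3), $\mathcal L$ has a linear representation of size $O(Ln\log^3n)$.*

*(iii) For the weights of Wang et al. (2016) and any $\varepsilon\in(0,1)$, there is a function $\widetilde{\mathcal L}$ with $(1-\varepsilon)\mathcal L\le\widetilde{\mathcal L}\le\mathcal L$ everywhere, to which (i) and (ii) apply with $L=\lceil\log_2(n/\varepsilon)\rceil+1$.*

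*In each case the numbers of variables and equations, and the time needed to write the system down, obey the same order bound. Every constraint involves at most four variables, with coefficients $\pm1$.*

Theorem 1 represents the loss itself. Hence the same system serves every kernel, penalty and value of $\lambda$, and in cases (i) and (ii) the estimator is unchanged.

**Remark 1** The proof treats $x$ and $y$ as arbitrary vectors, so any affine functions may be substituted for them. Taking $x_j=1-u_{i_j}$ and $y_i=-u_i$ gives the ranking support vector machine with all comparable pairs. The Gehan loss is the single block $H(x,y)$, where $x$ lists all residuals and $y$ the uncensored residuals. The pairwise hinge loss for two classes is also a single block. With the sorting networks of Ajtai et al. (1983), Lemma 1 represents a single block with $O(n\log n)$ inequalities.

**Theorem 2** *Suppose that some $m$ records belong to $R_j$ for each of some $k$ indices $j$.*

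*(i) If (A1) holds and $a_j>0$ for these indices, every linear representation of $\mathcal L$ has size at least $m\log_2(k+1)$.*

*(ii) Suppose that one polyhedron $P$ and affine functions $c_1,\dots,c_q$ are such that $(P,\sum_ja_jc_j)$ represents $\sum_ja_jS_j$ for every $a\ge0$. Then $P$ has at least $km$ inequalities.*

For right-censored data, we may take the first $k=\lfloor q/2\rfloor$ event times and the $m=\lceil q/2\rceil$ subjects who fail later. When $q$ is proportional to $n$ and $a_j=1$, Theorem 1(i) is therefore optimal up to one factor $\log n$. Part (ii) gives the bound $\lfloor q^2/4\rfloor$ for any formulation that, like the conventional one, retains a separate loss for each event time. Compression requires pooling the losses across time.

### 2.4 Computation and variable selection

We count real arithmetic operations, including comparisons and square roots. Let $M\ge2$ bound $\lambda$, $1/\lambda$ and all weights. The notation $\widetilde O$ hides a fixed power of $\log(npM/\varepsilon)$. Condition (A3) is not needed in this subsection.

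**Theorem 3** *Suppose that (A1) and (A2) hold, and let $\varepsilon\in(0,1)$. There are randomized algorithms that achieve the following with probability at least $0.9$.*

*(i) Given the Gram matrix, with $K(X_i,X_i)\le M$, one computes $\mu$ and the coefficients of $f=\sum_i\alpha_iK(X_i,\cdot)$ such that*

$$
J(\mu,f)\le\min J+\varepsilon,\qquad \|f-\widehat f\|_{\mathcal H}^2\le2\varepsilon/\lambda ,
$$

*in $\widetilde O(n^{2.38})$ operations.*

*(ii) Given covariates with entries bounded by $M$, one minimizes $\lambda\|\beta\|_1+\mathcal L(\mu,(\beta^TX_i)_{i\le n})$ to additive error $\varepsilon$ in $\widetilde O(np+n^{2.5})$ operations.*

The Gram matrix may be singular, and its condition number does not enter the bound. The proof applies to the losses of Remark 1 as well, provided that $M$ also bounds $|\log T_i|$ in the Gehan case.

**Remark 2** The SVHM contains the ordinary support vector machine without intercept. Take one event, give that subject the zero feature vector, and use the weights of Wang et al. (2016). Then $\mu_1=1$ is optimal, and the loss is proportional to $\sum_{i\in R_1}[2+u_i]_+$. Multiplying each remaining feature vector by minus its class label gives the usual hinge loss, up to scale. Thus any faster general algorithm for (2) would be equally fast for the ordinary kernel machine.

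Theorem 3 extends to the selection procedure of Jeong et al. (2024), which ranks covariates by $\|\partial_l\widehat f\|_n=\{n^{-1}\sum_i\partial_l\widehat f(X_i)^2\}^{1/2}$. For $K(x,x')=\exp(-\|x-x'\|^2/\sigma)$,

$$
\partial_lf(X_i)=\frac2\sigma\Big\{\sum_{i'}K(X_i,X_{i'})\alpha_{i'}X_{i'l}-X_{il}f(X_i)\Big\}.
$$

The Gram matrix and all $p$ gradient norms therefore require two matrix products and $n^2$ exponentials. The whole procedure takes $\widetilde O(n^{1.38}(n+p))$ operations. Since $\|\partial_lK(x,\cdot)\|_{\mathcal H}^2=2/\sigma$, each computed norm is within $2\sqrt{\varepsilon/(\lambda\sigma)}$ of the exact one. The selected sets coincide whenever the gap at the selection boundary exceeds twice this amount.

## 3 Numerical illustration

Consider one block with $x=(3,0)$ and $y=(1,2)$, so that $H(x,y)=3$. Exact sorting gives $x'=(0,3)$ and $z=(0,1,2,3)$, and the left side of (5) is $14-3-2-6=3$.

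The relaxed comparator also permits $x'=(-1,4)$. This increases the subtracted term $\ell(x')$ from 3 to 4. However, the best choice of $z$ is then $(-1,1,2,4)$, and the value rises to $17-4-2-6=5$.

Table 1 compares formulation sizes. Its entries are evaluations of the stated formulas.

**Table 1** Numbers of inequalities for uncensored data with $a_j=1$

| $n$ | Conventional, $n(n+1)$ | Bound in Theorem 1(i) |
|---|---|---|
| $2^{10}$ | $1.05\times10^6$ | $2.95\times10^5$ |
| $2^{15}$ | $1.07\times10^9$ | $1.89\times10^7$ |
| $2^{20}$ | $1.10\times10^{12}$ | $1.02\times10^9$ |

## 4 Discussion

We have shown that the quadratic number of risk-set comparisons is not intrinsic to the SVHM. All comparisons can be retained in a sparse program of nearly linear size, and the same holds for ranking machines and the Gehan estimator. This answers the scalability question of Jeong et al. (2024) in terms of formulation size and operation count.

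The results have several limits. Theorem 3 relies on theoretical solvers, with fast matrix multiplication in part (i), and we have not measured running times. For a linear score with $p$ much smaller than $n$, we do not improve on the $\widetilde O(np^2)$ cost of cutting plane methods. Two structural questions also remain open. One is whether $O(n\log n)$ inequalities suffice for nested risk sets. The other is whether arbitrary real weights $a_j$ admit an exact representation of nearly linear size.

## Appendix: Proofs

### A.1 Proof of Lemma 1

The constraints (3) imply that $v_1$ and $v_2$ lie in $[v^-,v^+]$. The two pairs have the same sum, so $(v_1,v_2)$ is a convex combination of $(v^-,v^+)$ and $(v^+,v^-)$. Hence a relaxed comparator cannot decrease a convex function that is invariant under permutations of the list.

The function $\Gamma$ has these properties, and so does $H$ in each of its two arguments. Since $z$ is nondecreasing, $\ell(z)=\Gamma(z)\ge\Gamma(x'\cup y')$. Also $\ell(x')\le\Gamma(x')$ and $\ell(y')\le\Gamma(y')$. By (4), the left side of (5) is at least

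$$
H(x',y')\ge H(x,y')\ge H(x,y).
$$

For the sorted versions, every step is an equality. ∎

### A.2 Proof of Theorem 1

*Part (i).* First let $a_j=1$. For a node $\nu$, let $H_\nu$ be the value of $H$ on the original $x$ entries below $\nu0$ and the original $y$ entries below $\nu1$. A pair with $x_j$ before $y_i$ is counted at exactly one node, its lowest common ancestor. No other pair is counted. Therefore $\sum_jS_j=\sum_\nu H_\nu$.

At any feasible point, $x^{\nu0}$ is obtained from the original $x$ entries below $\nu0$ by relaxed comparators and reorderings. The same holds for $y^{\nu1}$ and the $y$ entries below $\nu1$. By Lemma 1, node $\nu$ contributes at least $H_\nu$ to the objective.

If all comparators are exact, induction on the height shows that all lists are sorted. This point is feasible and gives equality at every node simultaneously. Thus the construction represents $\sum_jS_j$.

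Consider a node at height $s$ with $N_\nu$ entries below it. The two merges in Step 1 together use at most $sN_\nu/2$ comparators, and so does the merge in Step 2. Summing over nodes gives at most $Nh(h+1)/2$ comparators, each with two inequalities. The ordering constraints add at most $Nh$ inequalities. The total is at most $Nh(h+2)$.

Under (A3), write $a_j=\rho\sum_{r=0}^{L-1}2^ra_{jr}$ with $a_{jr}\in\{0,1\}$. For each $r$, apply the construction to the indices with $a_{jr}=1$, using separate auxiliary variables, and multiply its objective by $\rho2^r$. The event terms add $2q\le N$ inequalities. The size is at most $LNh(h+2)+N\le LN(h+1)^2$.

*Part (ii).* Again it suffices to treat one binary digit. Split each interval $\{j:i\in R_j\}$ into $O(\log n)$ disjoint dyadic intervals. For each dyadic interval $I$, form one block. Its $x$ entries are the retained $x_j$ with $j\in I$, and its $y$ entries are those whose interval uses $I$. These blocks partition the required pairs, and their total length is $O(n\log n)$.

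In each block, apply relaxed sorting networks to $x$ and $y$, merge the outputs by a relaxed merge, and constrain the result to be nondecreasing. By Lemma 1, the left side of (5) represents the block. Batcher's networks use $O(m\log^2m)$ comparators on $m$ entries, which gives the bound.

*Part (iii).* These weights lie in $[1/n,1]$. Round each $a_j$ down to a multiple of $\rho=2^{-(L-1)}\le\varepsilon/n$. The rounded weight lies between $(1-\varepsilon)a_j$ and $a_j$, and (A3) holds. All terms of (1) are nonnegative, so the claim follows.

The remaining assertions are immediate from (3) and the recursive definition of the networks. ∎

### A.3 Proof of Theorem 2

*Part (i).* We use the face-counting argument of Goemans (2015). Fix $\mu$ with distinct coordinates, and fix all scores except the $m$ specified ones. This does not increase the size $s$ of a representation.

The restricted loss is a sum of $m$ univariate convex piecewise linear functions. Each has a kink at the $k$ points $-1-\mu_j$. Hence the restricted loss has at least $(k+1)^m$ distinct affine pieces.

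For each piece $\varphi$, the function $c-\varphi$ is nonnegative on the restricted polyhedron. Its zero set is a face that projects onto $\{\mathcal L=\varphi\}$. Different pieces therefore give different faces. A nonempty face is determined by its tight inequalities, so $2^s\ge(k+1)^m$.

*Part (ii).* We use the rectangle-covering method of Yannakakis (1991). Relabel the specified event times as $1,\dots,k$ and the specified records as $1,\dots,m$. Use the coordinates $x_j=1+\mu_j$ and $y_i=-u_i$.

Taking $a$ to be a coordinate vector shows that $c_j\ge S_j$ on $P$. Taking $a=(1,\dots,1)$ then shows that each $(x,y)$ has a lift in $P$ at which $c_j=S_j$ for every $j$. In particular, the affine functions

$$
I_{j,l}=c_j-\sum_{i=1}^l(x_j-y_i),\qquad 1\le j\le k,\quad 1\le l\le m,
$$

are nonnegative on $P$.

For $A\subseteq\{1,\dots,k\}$ and $d\in\{0,\dots,m\}$, set $x_j=1$ for $j\in A$ and $x_j=0$ otherwise. Set $y_i=0$ for $i\le d$ and $y_i=1$ for all other records. Choose a lift as above and denote it by $(A,d)$. Then

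$$
I_{j,l}(A,d)=\begin{cases}[d-l]_+,& j\in A,\\ [l-d]_+,& j\notin A.\end{cases} \tag{6}
$$

Let $g_1\ge0,\dots,g_s\ge0$ be the inequalities defining $P$. Each $I_{j,l}$ vanishes somewhere on $P$. By Farkas' lemma, $I_{j,l}=\sum_r\gamma_{jlr}g_r$ on $P$ for some $\gamma_{jlr}\ge0$. The positive entries of the matrix (6) are therefore covered by the $s$ rectangles

$$
\{(j,l):\gamma_{jlr}>0\}\times\{(A,d):g_r(A,d)>0\},
$$

and no rectangle contains a zero entry.

Call an entry *critical* if $j\notin A$ and $d=l-1$. There are $km2^{k-1}$ critical entries, all positive. Fix one rectangle, and let $Q$ be the set of indices $j$ that occur in its critical entries.

Each $j\in Q$ occurs in these entries with only one value $l=l_j$. Indeed, suppose that it occurs with $l<l'$. The rectangle then contains row $(j,l)$ and a column $(A',l'-1)$ with $j\notin A'$. The corresponding entry is $[l-l'+1]_+=0$, a contradiction.

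For any column $(A,d)$ of the rectangle and any $j\in Q$, positivity in row $(j,l_j)$ forces $j\in A$ if and only if $d>l_j$. Thus $d$ determines $A\cap Q$, and the rectangle has at most $2^{k-|Q|}$ columns with a given $d$. It therefore contains at most $|Q|2^{k-|Q|}\le2^{k-1}$ critical entries. Hence $s\ge km$. ∎

### A.4 Proof of Theorem 3

We use two published results.

**(S1)** (Lee et al., 2019, main theorem.) Consider a feasible problem $\min\{c^Tv:Av=b,\ v\in\prod_iC_i\}$ with $D$ variables. Suppose that $A$ has full row rank. Suppose that the $C_i$ are compact convex sets of bounded dimension, each given with a self-concordant barrier and its minimizer, and that $\|v\|_2\le R$ on their product. A randomized algorithm finds $v$ in the product with

$$
c^Tv\le\mathrm{opt}+\eta R\|c\|_2,\qquad \|Av-b\|_1\le3\eta\Big(R\sum_{i,j}|A_{ij}|+\|b\|_1\Big).
$$

It uses $(D^\omega+D^{5/2-\alpha/2}+D^{13/6})D^{o(1)}\operatorname{polylog}(D/\eta)$ operations in expectation. Here $\omega$ and $\alpha$ are the exponent and dual exponent of matrix multiplication. Since $\omega<2.372$ and $\alpha>0.32$ (Vassilevska Williams et al., 2024), the exponent is below $2.38$.

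**(S2)** (van den Brand et al., 2021.) Consider a feasible linear program with $D$ variables, each confined to an interval, and $D'$ independent equations. Let $W$ bound its data and the ratios of the interval lengths. With high probability, a randomized algorithm finds a point in the box whose objective is at most $\mathrm{opt}+\delta$ and which violates each equation by at most $\delta$. It uses $(DD'+D'^{\,2.5})\operatorname{polylog}(DW/\delta)$ operations.

Below, $\Pi$ denotes a quantity bounded by a fixed polynomial in $n$, $p$ and $M$. It may change from line to line.

*Step 1: stability of the representation.* Suppose that every constraint in Theorem 1 is violated by at most $\delta$. At one comparator, replace $v^+$ by $\max(v^+,v_1,v_2)$, and choose $v^-$ to restore the sum. This satisfies (3) and moves the output by at most $3\delta$ in the $\ell_1$ norm.

Both $\Gamma$ and $H$ are $N$-Lipschitz in that norm. Hence each comparator decreases them by at most $3N\delta$. The approximate ordering constraints give $\Gamma(z)-\ell(z)\le N^3\delta$. The proof of Lemma 1 therefore loses at most $\Pi\delta$ in each block. The multipliers $\rho2^r$ of the digits that occur sum to at most $2M$. Consequently, the objective of the representation satisfies

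$$
c\ge\mathcal L(\mu,u)-\Pi\delta . \tag{7}
$$

*Step 2: coordinates and bounds.* For part (i), it suffices to optimize over the span of the functions $K(X_i,\cdot)$. Select a maximal independent set of rows of the Gram matrix (Ibarra et al., 1982), and apply block Cholesky factorization to the corresponding principal submatrix. In $O(n^{2.38})$ operations this gives an orthonormal basis of the span, expressed in kernel sections. In these coordinates, $\|f\|_{\mathcal H}=\|\theta\|_2$ and $u=B\theta$, where each row of $B$ has norm at most $\sqrt M$.

Round the $a_j$ down to multiples of $\delta$, and call the resulting objective $\widetilde J$. Then $\widetilde J\le J$, and (A3) holds with $L=O(\log(M/\delta))$.

Since $\widetilde J(0,0)\le Mn^2$, we may restrict attention to $\|\theta\|_2^2\le2M^2n^2$. Clipping each $\mu_j$ to $[-1-\|u\|_\infty,\,1+\|u\|_\infty]$ does not increase the loss. Exact comparators only permute their inputs. Thus $\widetilde J$ has a minimizer whose lift, including the slacks of all inequalities, has every coordinate bounded by an explicit $R_0\le\Pi$.

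*Step 3: the kernel program.* Impose $u=B\theta$ and the representation in Theorem 1(ii) for the rounded weights. Convert its inequalities to equations with slacks in $[0,R_0]$. Confine $\mu$, $u$ and the other auxiliary variables to $[-R_0,R_0]$. Introduce variables $\tau_l$ with $\theta_l^2\le\tau_l\le R_0^2$, and minimize $(\lambda/2)\sum_l\tau_l+c$. By Step 2, the optimal value is $\min\widetilde J$.

There are $D=O(Ln\log^3n)$ variables. List the equations in the order of the construction. Each contains a variable absent from all earlier equations, namely a score $u_i$, a comparator output or a slack. Hence they are independent.

The intervals have the usual logarithmic barriers. Each pair $(\theta_l,\tau_l)$ has the barrier $-\log(\tau_l-\theta_l^2)-\log(R_0^2-\tau_l)$, minimized at $(0,R_0^2/2)$. By (S1), we obtain a point with objective at most $\min\widetilde J+\delta$ that violates each equation by at most $\delta$. This requires only $\log(1/\eta)=O(\log(D\Pi/\delta))$.

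Return its components $(\mu,\theta)$. They are bounded by $R_0$, so rounding the weights changed their objective by at most $\Pi\delta$. Combining this with (7) and $\|u-B\theta\|_\infty\le\delta$ gives

$$
J(\mu,f)\le\min\widetilde J+\Pi\delta\le\min J+\Pi\delta .
$$

Choose $\delta=\varepsilon/\Pi$. Then $D=\widetilde O(n)$, which gives the operation count. Markov's inequality converts the bound on expected time into the stated probability bound.

Finally, $f\mapsto\min_\mu J(\mu,f)$ is $\lambda$-strongly convex. Therefore $\|f-\widehat f\|_{\mathcal H}^2\le2\varepsilon/\lambda$.

*Step 4: the $\ell_1$ program.* For part (ii), comparison with the origin gives $\|\beta\|_1\le M^2n^2$ at a minimizer. Write $\beta=\beta^+-\beta^-$ with $\beta^\pm\in[0,R_0]^p$, enlarging $R_0\le\Pi$ as needed. Replace $u=B\theta$ by $u_i=(\beta^+-\beta^-)^TX_i$, and use the penalty $\lambda\sum_l(\beta_l^++\beta_l^-)$.

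The result is a linear program with $2p+\widetilde O(n)$ variables and $\widetilde O(n)$ independent equations. By (S2), it is solved in $\widetilde O(np+n^{2.5})$ operations. The error analysis of Step 3 is unchanged. ∎
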